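# Rate-Distortion Tail Bounds for Stochastic Learning Algorithms via Conditioning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sefidgaran, Gohari, Richard and Şimşekli bounded the generalization error of a stochastic learning algorithm, with high probability, by the largest value of a rate-distortion function over a Kullback–Leibler ball. They gave one proof by block coding, for finite alphabets, and a general proof by a chain of variational formulas. In this note, we prove the general theorem directly. The argument consists of (i) conditioning on the event that the bound fails, and (ii) applying Jensen's inequality once. It retains the original constants and covers general alphabets, every real distortion level, and the internal randomness of the algorithm. It also shows that the Kullback–Leibler ball can be replaced by a one-parameter family of conditional distributions.

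## 1. Introduction

Consider data drawn from an unknown distribution $\mu$ on a space $\mathcal Z$, a hypothesis class $\mathcal W\subseteq\mathbb R^d$, and a loss $\ell:\mathcal Z\times\mathcal W\to\mathbb R^+$. A learner who observes $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$ would like a small *population risk*, but can evaluate only the *empirical risk*. These are, respectively,

$$
\mathcal L(w):=\mathbb E_{Z\sim\mu}[\ell(Z,w)],\qquad \hat{\mathcal L}(S,w):=\frac1n\sum_{i=1}^n\ell(Z_i,w).
$$

When a randomized algorithm returns $W$, the quantity to control is the *generalization error* $\operatorname{gen}(S,W):=\mathcal L(W)-\hat{\mathcal L}(S,W)$.

One line of work, going back to Russo and Zou (2016) and Xu and Raginsky (2017), bounds the mean of this error by the mutual information $I(S;W)$. Tail bounds have been obtained from the information density, Rényi divergences and other $f$-divergences (Hellström and Durisi, 2020; Esposito et al., 2021). Chu and Raginsky (2023) and Liu et al. (2026) give elementary and unified derivations of many bounds of this kind.

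A second line replaces $W$ by a lossy description $\hat W$, which can have a finite rate even when $I(S;W)=\infty$. Its central result is the tail bound of Sefidgaran et al. (2022a, Theorem 10), a paper we refer to as SGRŞ. Their first proof covers long blocks of independent copies of $(S,W)$, following Marton (1974). Their second proof uses variational representations of a tail probability and of an expectation. Sefidgaran et al. (2022b) extended the bound to distributed learning, and Sefidgaran et al. (2023) used a related reduction from tails to nearby distributions in federated learning. Sefidgaran and Zaidi (2023, Theorem 3) gave a more general variational criterion that permits data-dependent thresholds.

In this note, we prove the SGRŞ tail bound without intermediate lemmas. Conditioning on an event of probability $p$ increases the mass of every set by a factor of at most $1/p$. This pointwise inequality is stronger than the corresponding bound on the Kullback–Leibler (KL) divergence, and it can be used directly inside an exponential moment. The whole proof then reduces to one chain of inequalities, displayed in (7).

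The ingredients are classical. Conditioning on an event at a divergence cost of $\log(1/p)$ is the device of Marton (1986), and it also underlies the strong converses of Gu and Effros (2009) and Tyagi and Watanabe (2020). The conditional distribution appears in SGRŞ as the optimizer in the proof of their Lemma 24, and Sefidgaran and Zaidi (2023) restrict their criterion to distributions supported on the failure event. Our Jensen step is the usual one behind the inequality of Donsker and Varadhan (1975). The contribution here is the direct argument, which removes the variational machinery around these ideas.

## 2. Preliminaries

### 2.1. Notation and problem setup

Logarithms are natural, all functions are measurable, and $\inf\emptyset=+\infty$. The class $\mathcal W$ and the reconstruction alphabet $\hat{\mathcal W}\subseteq\mathcal W$ are Borel sets. Juxtaposition of distributions and Markov kernels denotes the joint distribution they generate. For probability measures $M\ll N$, we set $D_{KL}(M\|N):=\mathbb E_M[\log(\mathrm dM/\mathrm dN)]$. The divergence is $+\infty$ if $M\not\ll N$.

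A random variable $U$, independent of $S$, represents any part of the internal randomness of the algorithm. It may be constant. We write

$$
P:=P_{S,W,U}=P_S\,P_U\,P_{W|S,U},\qquad P_S=\mu^{\otimes n}.
$$

A real random variable $X$ is $\sigma$-subgaussian, for $\sigma>0$, if $\mathbb E[e^{\lambda(X-\mathbb EX)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. If $\ell(Z,w)$ has this property, independence of the samples gives

$$
\mathbb E_{P_S}\big[e^{\lambda\operatorname{gen}(S,w)}\big]
=\prod_{i=1}^n\mathbb E\big[e^{\frac\lambda n(\mathcal L(w)-\ell(Z_i,w))}\big]
\le e^{\lambda^2\sigma^2/(2n)}. \tag{1}
$$

### 2.2. Technical background on the rate-distortion function

Let $Q$ be a distribution of $(S,W,U)$. A kernel $P_{\hat W|S,U}$ determines two distributions of $(S,U,\hat W)$:

$$
M:=Q_{S,U}\,P_{\hat W|S,U},\qquad N:=Q_{S,U}\,M_{\hat W|U}. \tag{2}
$$

The *rate* of the kernel is the conditional mutual information $I(S;\hat W|U):=D_{KL}(M\|N)$. We call the kernel *admissible* at distortion level $\epsilon\in\mathbb R$ if

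$$
\mathbb E_M[\operatorname{gen}(S,\hat W)]\ge\gamma(Q)-\epsilon,
\qquad
\gamma(Q):=\inf_{(s,w)\in\operatorname{supp}(Q_{S,W})}\operatorname{gen}(s,w). \tag{3}
$$

This is the distortion constraint of SGRŞ, rearranged. Their rate-distortion function is

$$
\mathfrak{RD}^*(\epsilon;Q):=\inf\big\{I(S;\hat W|U):\ P_{\hat W|S,U}\text{ is admissible}\big\}.
$$

The quantity $\gamma(Q)$ has two readings. The general proof in SGRŞ treats it as the essential infimum of $\operatorname{gen}(S,W)$ under $Q$. This needs no topology on $\mathcal Z$, and it is our default. If $\mathcal Z$ is a separable metric space, one may instead take the infimum over the topological support, which can be smaller when the loss is discontinuous. We prove the theorem under both readings.

## 3. Generalization Bounds via Conditioning

We state the theorem in the extended form given in Appendix D.2 of SGRŞ. The version in their main text is the case of constant $U$.

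**Theorem 1** (SGRŞ, Theorem 10). *Let $\ell(Z,w)$ be $\sigma$-subgaussian for each $w\in\mathcal W$. For $\epsilon\in\mathbb R$ and $\delta\in(0,1)$, put*

$$
R_p(\delta,\epsilon):=\sup_{Q:\;D_{KL}(Q\|P)\le\log(1/\delta)}\mathfrak{RD}^*(\epsilon;Q). \tag{4}
$$

*Then, with probability at least $1-\delta$,*

$$
\operatorname{gen}(S,W)\le\sqrt{\frac{2\sigma^2\big(R_p(\delta,\epsilon)+\log(1/\delta)\big)}{n}}+\epsilon. \tag{5}
$$

The original statement also allows $\delta=0$, where the bound is infinite, and $\delta\ge1$, where there is nothing to prove.

The proof, given in Section 4.1, uses only one distribution in the ball (4). This yields a refinement at no extra cost.

**Corollary 2.** *With $\gamma$ read as the essential infimum, Theorem 1 remains true when $R_p(\delta,\epsilon)$ is replaced by*

$$
R_c(\delta,\epsilon):=\sup_{x\in\mathbb R:\;P(\operatorname{gen}(S,W)>x)>\delta}\mathfrak{RD}^*\big(\epsilon;\,P(\,\cdot\mid\operatorname{gen}(S,W)>x)\big).
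$$

*Moreover, $R_c(\delta,\epsilon)\le R_p(\delta,\epsilon)$.*

## 4. Proofs

If (5) failed with probability greater than $\delta$, the distribution conditioned on failure would belong to the ball (4). It would therefore admit a description $\hat W$ with a small rate and a large mean generalization error. We show that (1) rules this out.

### 4.1. Tail bound via conditioning

**Proof of Theorem 1.** We may assume that $R:=R_p(\delta,\epsilon)$ is finite. Set

$$
t:=\sqrt{2\sigma^2\big(R+\log(1/\delta)\big)/n},\qquad B:=\{(s,w):\operatorname{gen}(s,w)>t+\epsilon\},
$$

and suppose, for a contradiction, that $p:=P_{S,W}(B)>\delta$. Let $Q$ be $P$ conditioned on $(S,W)\in B$. Since $\mathrm dQ/\mathrm dP=\mathbf 1_B/p$,

$$
D_{KL}(Q\|P)=\log\frac1p<\log\frac1\delta,\qquad
\gamma(Q)\ge t+\epsilon,\qquad
Q_{S,U}\le\frac1p\,P_SP_U. \tag{6}
$$

The first relation gives $\mathfrak{RD}^*(\epsilon;Q)\le R$, so some admissible kernel has rate $I<R+\log(p/\delta)$. Define $M$ and $N$ from this kernel as in (2). The second relation and (3) give $\mathbb E_M[\operatorname{gen}(S,\hat W)]\ge t$. As $I$ is finite, the density $r:=\mathrm dM/\mathrm dN$ exists, and $\log r$ is $M$-integrable with mean $I$. For every $\lambda>0$,

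$$
\begin{aligned}
e^{\lambda t-I}
&\overset{(a)}{\le}\mathbb E_M\big[e^{\lambda\operatorname{gen}(S,\hat W)}/r\big]
\overset{(b)}{\le}\mathbb E_N\big[e^{\lambda\operatorname{gen}(S,\hat W)}\big]\\
&\overset{(c)}{\le}\frac1p\,\mathbb E_{P_SP_UM_{\hat W|U}}\big[e^{\lambda\operatorname{gen}(S,\hat W)}\big]
\overset{(d)}{\le}\frac1p\,e^{\lambda^2\sigma^2/(2n)}.
\end{aligned} \tag{7}
$$

The four steps are justified as follows.

- Step $(a)$ is Jensen's inequality for the exponential of $\lambda\operatorname{gen}(S,\hat W)-\log r$.
- Step $(b)$ holds because $\mathbb E_M[f/r]=\mathbb E_N[f\,\mathbf 1_{\{r>0\}}]$ for every $f\ge0$.
- Step $(c)$ is the third relation in (6), since $N=Q_{S,U}M_{\hat W|U}$.
- Step $(d)$ is (1), since $S\sim P_S$ is independent of $\hat W$ under $P_SP_UM_{\hat W|U}$.

Taking logarithms in (7) with $\lambda=nt/\sigma^2$ gives

$$
I\ \ge\ \frac{nt^2}{2\sigma^2}+\log p\ =\ R+\log\frac p\delta,
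$$

which contradicts the choice of the kernel. $\blacksquare$

**The topological reading of $\gamma$.** For a Borel probability measure on a metric space, the measure of any Borel set is the supremum of the measures of its closed subsets (Billingsley, 1999, Theorem 1.1). Before defining $Q$, replace $B$ by a closed subset whose probability, again called $p$, still exceeds $\delta$. Then $\operatorname{supp}(Q_{S,W})\subseteq B$, so (6) holds and the rest of the proof is unchanged.

**Proof of Corollary 2.** Run the proof with $R:=R_c(\delta,\epsilon)$. The definition of $R$ entered only through $\mathfrak{RD}^*(\epsilon;Q)\le R$, which now follows by taking $x=t+\epsilon$. Every distribution in the definition of $R_c$ satisfies the first relation in (6), so $R_c\le R_p$. $\blacksquare$

### 4.2. Comparison with earlier proofs

The shortest earlier proof of Theorem 1 that we know is the second proof in SGRŞ. It occupies their Appendices E.6.2, E.7, E.14 and E.15.1. Both arguments end with (1) and the same choice of $\lambda$. They differ in the preceding steps.

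| Task | Second proof in SGRŞ | Section 4.1 |
|---|---|---|
| Pass from the tail event to a nearby distribution | A sup–inf formula for the log tail probability (Lemma 24) | Condition on $B$ |
| Introduce the rate | A variational formula for the mean (Lemma 23), applied conditionally and then averaged | Jensen's inequality |
| Return to the true distribution | A second Donsker–Varadhan inequality, then monotonicity of KL under marginalization | $Q_{S,U}\le P_SP_U/p$ |
| Identify the mutual information | Two auxiliary hypotheses, their images on the real line, and data processing | The definition of the rate |

Among the later works, Sefidgaran et al. (2022b) refer to the SGRŞ proof for the centralized bound. The criterion of Sefidgaran and Zaidi (2023) is a more general variational theorem, which must be proved and then specialized.

The block-coding proof in SGRŞ gives something beyond Theorem 1: for finite alphabets, it constructs hypothesis books that achieve the rate. Our argument does not construct them.

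## 5. Conclusion

The rate-distortion tail bound follows from one exponential moment, evaluated under the distribution conditioned on failure. In (7), the rate pays for removing the dependence of $\hat W$ on $S$ given $U$. The term $\log(1/p)\le\log(1/\delta)$ pays for undoing the conditioning. The KL ball serves only to contain the conditioned distribution, which is why it can be reduced to the family in Corollary 2. A natural next question is whether that smaller family gives better explicit bounds for particular algorithms.

## Appendix A. Tail Bound for a General Random Variable

The second proof in SGRŞ passes through a tail bound for arbitrary random variables, their Theorem 12. Section 4.1 does not need that result, but the same computation proves it.

**Proposition 3.** *Let $(X,Y)\sim P_{X,Y}$ with $X$ real-valued, and let $\Delta,\epsilon\in\mathbb R$. Suppose that $p:=P_{X,Y}(X\ge\Delta)>0$, and let $\nu$ be $P_{X,Y}$ conditioned on $X\ge\Delta$. Let $K$ and $K'$ be kernels generating a real variable $\hat X$ from $Y$, with*

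$$
\inf\operatorname{supp}(\nu_X)-\mathbb E_{\nu_YK}[\hat X]\le\epsilon.
$$

*Then, for every $\lambda\ge0$,*

$$
\log p\le D_{KL}(\nu_YK\|\nu_YK')-\lambda(\Delta-\epsilon)+\log\mathbb E_{P_YK'}\big[e^{\lambda\hat X}\big]. \tag{8}
$$

**Proof.** Write $D$ for the divergence in (8). The claim is immediate if $D=\infty$ or $\lambda=0$. Otherwise, let $r:=\mathrm d(\nu_YK)/\mathrm d(\nu_YK')$. We have $\mathbb E_{\nu_YK}[\hat X]\ge\Delta-\epsilon$ and $\nu_Y\le P_Y/p$. Steps $(a)$–$(c)$ of (7) therefore give

$$
e^{\lambda(\Delta-\epsilon)-D}
\le\mathbb E_{\nu_YK}\big[e^{\lambda\hat X}/r\big]
\le\mathbb E_{\nu_YK'}\big[e^{\lambda\hat X}\big]
\le\frac1p\,\mathbb E_{P_YK'}\big[e^{\lambda\hat X}\big].\qquad\blacksquare
$$

Theorem 12 of SGRŞ bounds $\log p$ by the larger of two terms. The first is $\log\delta$. The second is the supremum, over all $\nu$ with $D_{KL}(\nu\|P_{X,Y})\le\log(1/\delta)$, of the infimum of the right side of (8) over $K$, $K'$ and $\lambda$ as above. If $p\le\delta$, the first term suffices. If $p>\delta$, the conditioned distribution lies in that ball, and Proposition 3 shows that the second term is at least $\log p$.
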